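# Between Linear Filters and TV Regularization: Optimal Rate Exponents of Kernel Machines with Even Convex Losses under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well kernel machines can recover signals of bounded higher order total variation (TV) from equispaced samples with white Gaussian noise, where the error is measured at the samples. The kernel is arbitrary, and the loss is any even convex function common to all samples, for example the hard tube of support vector regression (SVR). Both may depend on the signal class, but not on the data. On dyadic grids we determine the best worst-case risk up to logarithmic factors, for every order in one dimension and for first order in two dimensions. In general it is neither the linear rate nor the TV rate. For images with $n$ pixels and total variation $\sqrt n$ it is $n^{-1/3}$, whereas linear filters are inconsistent and TV regularization achieves $n^{-1/2}$. In particular, the summation of the data in the SVR formulation of $m$-th order TV regularization cannot be omitted. We also show that one summation instead of $m$ recovers the TV rate.

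## 1 Introduction

This paper deals with *kernel machines*, i.e., with estimators $u=u(f)$ that minimize

$$\sum_{i=1}^n\rho(f_i-u_i)+\tfrac12\langle u,Au\rangle. \tag{1}$$

Here $A$ is the inverse of a kernel matrix and $\rho$ is an even convex loss. The data are $f=g+z$, with an unknown signal $g$ and independent standard normal $z_i$. If $\rho$ is zero on $[-\lambda,\lambda]$ and infinite elsewhere, then (1) is SVR with a hard tube [13].

Steidl, Didas and Neumann [11] proved that TV regularization of order $m$ can be carried out by summing the data $m$ times, solving such an SVR problem with a spline kernel and $m$ boundary conditions, and taking $m$-th differences. This is statistically remarkable. TV regularization is minimax optimal on TV balls [9,12,4], while kernel methods are commonly regarded as suboptimal there, see, e.g., [5,14]. It raises the question whether a better kernel or loss would make the summation unnecessary.

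The classical lower bounds do not answer this. They are due to Donoho and Johnstone [3] and, for images, to Sadhanala, Wang and Tibshirani [10]. They concern *linear* estimators and hence only the quadratic loss. For other losses, upper bounds for smooth signals are known, see, e.g., [7]. Lower bounds based on the dimension of the span of the kernel functions, as in [8], do not apply when the error is measured at the samples, since this span can be all of $\mathbb R^n$.

We will see that the best worst-case mean squared error of (1) on the TV ball of radius $V$ is, up to logarithmic factors,

$$r:=\begin{cases}\min\big\{(V/n)^{\frac1{m+1}},\ (V^2/n)^{\frac1{2m}}\big\}&\text{for signals, order } m,\quad n^{\frac12-m}\le V\le n,\\[2pt] (V/n)^{2/3}&\text{for images, order }1,\quad n^{1/4}\le V\le n.\end{cases} \tag{2}$$

The lower bound is uniform over all kernels and all even convex losses, without any growth condition. The upper bound is attained by a quartic loss. For comparison, constrained TV regularization of signals has risk $\mathcal O((V/n)^{2/(2m+1)}+\log(en)/n)$ by [4, Theorem 2.1]. For images, TV regularization has the rate $V/n$ up to logarithmic factors [6,10]. Tab. 1 shows three cases. Its first and last rows are the usual scalings for samples of a fixed function.

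| | Linear filters | Kernel machines | TV regularization |
|---|---|---|---|
| Signals, $V=n^{1-m}$ | $n^{-(2m-1)/(2m)}$ | $n^{-(2m-1)/(2m)}$ | $n^{-2m/(2m+1)}$ |
| Signals, $V=\sqrt n$ | $1$ | $n^{-1/(2m+2)}$ | $n^{-1/(2m+1)}$ |
| Images, $V=\sqrt n$ | $1$ | $n^{-1/3}$ | $n^{-1/2}$ |

**Table 1.** Worst-case risks up to logarithmic factors. The column for kernel machines is proved here.

Section 2 fixes the setting. In Section 3 we show that a machine which detects small bumps must have many small eigenvalues in $A$. Section 4 shows that such a machine also fits noise, which gives the lower bound. Matching machines are constructed in Section 5. Section 6 treats SVR after a single summation, and Section 7 contains conclusions.

## 2 Kernel machines with even convex losses

A *signal* is a vector $g\in\mathbb R^n$, $n>m$, with variation $\|D^mg\|_1$, where $D^m$ collects the $n-m$ differences of order $m$. An *image* is a vector indexed by a $\sqrt n\times\sqrt n$ grid, with variation $\sum|g_i-g_j|$ over adjacent pixels. To keep partitions simple, the side length $n$, respectively $\sqrt n$, is a power of two. The worst-case risk of an estimator is

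$$\mathcal R(u):=\sup\Big\{\tfrac1n\,\mathbb E\|u(g+z)-g\|^2:\ g\text{ has variation at most }V\Big\}.$$

We write $\|\cdot\|$ for the Euclidean and the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants hidden in $\lesssim$ depend at most on $m$.

A kernel machine is given by

- an even, convex, lower semicontinuous $\rho:\mathbb R\to[0,\infty]$ with $\rho(0)=0$ and $\rho\not\equiv0$,
- a subspace $H\subseteq\mathbb R^n$, where $H=\mathbb R^n$ if $\rho$ takes the value $\infty$,
- a symmetric positive semidefinite operator $A$ on $H$.

Its output $u(f)$ is the minimizer of (1) over $H$ of least Euclidean norm. A kernel matrix $K$ corresponds to $H=\operatorname{range}K$ and $A=K^+$. The null space of $A$ accounts for unpenalized terms such as a bias.

For lower bounds we may assume that $A$ is positive definite. Indeed, the outputs for $A+\varepsilon I$ have norm at most $\|u(f)\|$ and converge to $u(f)$ as $\varepsilon\to0$, so that finite risks pass to the limit. We then have two properties.

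**(K1)** With the residual $v:=f-u$, there is a vector $c$ such that $c_i\in\partial\rho(v_i)$ and $c-Au\perp H$. For two data vectors $f,f'$ and $d:=u(f')-u(f)$, this gives

$$\langle d,Ad\rangle=\sum_id_i(c_i'-c_i). \tag{3}$$

**(K2)** The value $u_i(f)$ is nondecreasing in $f_i$.

The first is the optimality condition. For the second, increase $f_i$ alone and suppose that $d_i<0$. Since $\partial\rho$ is monotone, every term on the right of (3) is nonpositive. Hence $d=0$, a contradiction.

## 3 Bump signals and small eigenvalues

Fix $\gamma:=10^{-6}$. For an integer $w$, let $L:=\log w$ and $\delta:=1/L$. We consider test signals built as follows.

**(B1)** The *blocks* $B_1,\dots,B_N$ are disjoint sets of $w$ indices each, and $Nw\ge(1-\gamma)n$.

**(B2)** The *bump* $b_j$ is supported in $B_j$ and fulfills $0\le b_j\le a$, where $0<a\le\delta$. Its *plateau* $\{b_j=a\}$ has at least $(1-\gamma)w$ elements.

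**Proposition 1 (Lower Bound for Sums of Bumps).** *Let $w$ and $N$ exceed a suitable absolute constant, and let $1\le k\le N$. For any kernel machine, let $R$ be the maximum of $\mathbb E\|u(g+z)-g\|^2$ over all sums $g$ of at most $k$ distinct bumps, including $g=0$. Then*

$$R\ge L^{-22}\min\{N,\ ka^2w\}.$$

The proof occupies this section and most of the next one. Throughout it, $w$ and $N$ are large, $A$ is positive definite, and we assume to the contrary that

$$R\le L^{-22}\min\{N,\ ka^2w\}. \tag{4}$$

We first truncate the loss. Let $\zeta$ be standard normal with density $\varphi$, and let $p(t):=\mathbb P(\zeta>|t|)$. Define $T>0$ by $2p(T)=\gamma/w$, so that $T\lesssim\sqrt L$. For $|t|\le T$ we have $\varphi(t)\lesssim Lp(t)$. Moving such a $t$ by at most $2\delta$ changes $\varphi(t)$ and $p(t)$ by a factor of at most two.

If $\rho(T+\delta)=\infty$, then $|z_i|\ge T+2\delta$ forces $|u_i(z)|\ge\delta$. This gives $R\gtrsim N\delta^2$, contrary to (4). Thus $\rho$ is finite near $[-T,T]$. Let $\mu$ be the restriction of the measure $\rho''$ to $[-T,T]$, and set

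$$\psi(x):=\tfrac12\int\operatorname{sign}(x-t)\,d\mu(t),\qquad s^2:=\mathbb E\psi(\zeta)^2.$$

The function $\psi$ is odd and nondecreasing. It is a subgradient of $\rho$ on $[-T,T]$ and equals $\Lambda:=\rho'(T+)$ beyond $T$.

Split $[0,T]$ into $\mathcal O(L)$ intervals $[t_1,t_2]$ with $p(t_1)\le2p(t_2)$. For each of them, $\mu[t_1,t_2]\le2\psi(t_2+)\le2s/\sqrt{p(t_2)}$. Consequently,

$$\int\sqrt{p}\,d\mu\lesssim Ls. \tag{5}$$

Next we bound how often a machine can move a residual across a given point. We write $[x;y]$ for the closed interval with endpoints $x$ and $y$, in either order.

**Proposition 2 (Crossing Estimate).** *Let $\theta:\mathbb R\to\mathbb R$ be nondecreasing, $\nu^2:=\mathbb E\theta(\zeta)^2$ and $|t|\le T$. Let $\Omega$ be the event that $|\theta(\zeta)|\le2\delta$ and $t\in[\zeta;\zeta-\theta(\zeta)]$. Then*

$$\mathbb P(\Omega)\lesssim L\sqrt{p(t)}\,\nu,\qquad\mathbb E\big(|\theta(\zeta)|1_\Omega\big)\lesssim L\nu^2.$$

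*Proof.* By reflection it suffices to treat the part of $\Omega$ where $\zeta>t$. Let $h\le2\delta$ be the supremum of $\theta(\zeta)$ on this part. There $t<\zeta\le t+h$, so its probability is $\lesssim Lhp(t)$. By monotonicity, $\theta\ge h$ beyond $t+2\delta$, so that $\nu^2\gtrsim h^2p(t)$. Both claims follow. $\square$

By (K2), this applies to the error $u_i(g+z)-g_i$ as a function of $z_i$, with everything else fixed. By Jensen's inequality the bounds persist after averaging, with $\nu^2$ the unconditional second moment.

Let $P$ be the orthogonal projector onto the span of the eigenvectors of $A$ in $H$ with eigenvalues at most $L^{10}s$. Set $Q:=I-P$ and $e_j:=b_j/\|b_j\|$.

**Proposition 3 (Bumps Force Small Eigenvalues).** *Under* (4), *we have $\sum_j\|Qe_j\|^2\lesssim L^{-4}N$. In particular, $s>0$.*

*Proof.* Split the blocks into at most $k$ groups of at most $q:=\lceil N/k\rceil$ blocks. Independently of the other groups and of $z$, each group selects at most one of its blocks, each with probability $1/(2q)$. Let $g$ be the sum of the selected bumps and $x:=u(g+z)-g$. Let $g^j$ be $g$ without the contribution of the group containing $B_j$, and put

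$$x^j:=u(g^j+z)-g^j,\qquad d^j:=u(g^j+b_j+z)-u(g^j+z),\qquad R_j:=\sum_{i\in B_j}\mathbb E(x_i^j)^2.$$

The group of $B_j$ selects nothing with a probability $\pi_j\ge1/2$, so that $\sum_jR_j\le2R$.

Let $G_j$ be the event that $|x_i^j|\le\delta$ and $|z_i|\le T-2\delta$ for all $i\in B_j$. Then $\mathbb P(G_j^c)\le L^2R_j+2\gamma$. Hence $\mathbb P(G_j)\ge1/2$ for all but $\mathcal O(L^{-20}N)$ blocks.

Apply (3) to $d^j$. The residual changes from $v=z-x^j$ to $v+b_j-d^j$. Thus the $i$-th term of (3) is nonpositive unless $0<d_i^j\le b_j(i)$. On $G_j$ it follows that

$$\langle d^j,Ad^j\rangle\le a\sum_{i\in B_j}\mu[v_i,v_i+a].$$

The interval $[v_i,v_i+a]$ is covered by $[z_i;z_i-x_i^j]$ and $[z_i;z_i-(x_i^j-a)]$. We use Proposition 2 for $x_i^j$ and $x_i^j-a$ and integrate against $\mu$. By (5) and (4),

$$\sum_j\mathbb E\big(1_{G_j}\langle d^j,Ad^j\rangle\big)\lesssim L^2sa\sum_j\big(aw+\sqrt{wR_j}\big)\lesssim L^2s\,Na^2w.$$

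By the definition of $Q$, this yields

$$\sum_j\mathbb E\big(1_{G_j}\|Qd^j\|^2\big)\lesssim L^{-8}Na^2w. \tag{6}$$

This also holds for $s=0$, since then $d^j=0$ on $G_j$.

Let $\chi_j$ be $1$ if $B_j$ is selected, $-1/(2q\pi_j)$ if its group selects nothing, and $0$ otherwise. Then $\mathbb E\chi_j^2\le1/q$. Since $G_j$ depends only on $z$ and $g^j$, we have

$$2q\,\mathbb E(\chi_j1_{G_j}x)=\mathbb E\big(1_{G_j}(d^j-b_j)\big).$$

Taking inner products with $Qb_j$ and summing, we obtain

$$\sum_j\mathbb P(G_j)\|Qb_j\|^2=\sum_j\mathbb E\big(1_{G_j}\langle b_j,Qd^j\rangle\big)-2q\,\mathbb E\Big\langle\sum_j\chi_j1_{G_j}b_j,\ Qx\Big\rangle.$$

By (6), the first term is $\lesssim L^{-4}Na^2w$. Since the bumps are orthogonal, the second has modulus at most $2\sqrt{qNa^2wR}\lesssim L^{-11}Na^2w$. As $\|b_j\|^2\ge a^2w/2$, the estimate follows. It excludes $P=0$ and therefore $s=0$. $\square$

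## 4 Lower bound by counting sign patterns

We now feed the machine with pure noise. Let $u,v,c$ belong to $f=z$. Let $S$ be the $N\times n$ matrix with rows $e_j$, and let $M:=SQ$. By Proposition 3 and by $Pc=PAu$,

$$SP=S-M,\qquad\|M\|_F^2\lesssim L^{-4}N,\qquad\|SPc\|\le L^{10}s\|u\|. \tag{7}$$

We will show that $SPc$ cannot be this small. The difficulty is that nothing is known about the growth of $\rho$ beyond $T$, so that a few entries of $c$ may be arbitrarily large. We therefore use only their positions and signs.

*Proof of Proposition 1.* **1. Decomposition of $c$.** Call $i$ an *outlier* if $|z_i|>T$. Let $X$ be the set of indices for which $|u_i|>\delta$, or for which $[z_i;v_i]$ contains $T$ or $-T$. By Proposition 2,

$$\mathbb E|X|\lesssim L^2R+L\sqrt{p(T)\,nR}\lesssim L^{-10}N.$$

For $i\notin X$ we write

$$c_i=\psi(z_i)+\Delta_i+\omega_i,$$

where $\Delta_i=0$ at outliers and $\omega_i=0$ elsewhere. Then $|\Delta_i|\le\mu[z_i;v_i]$ and $\omega_iz_i\ge0$. On $X$ we set $\Delta_i=\omega_i=0$.

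To control $\Delta$, we introduce the even function

$$\xi(x):=\int_{|t-x|\le\delta}\frac{d\mu(t)}{\sqrt{p(t)}\,(|x-t|+1/w)}.$$

By (5), $\mathbb E\xi(\zeta)\lesssim L\int\varphi\,p^{-1/2}d\mu\lesssim L^3s$. The Cauchy–Schwarz inequality gives $\Delta_i^2\le\xi(z_i)Y_i$, where

$$Y_i:=1_{\{|u_i|\le\delta\}}\,(|u_i|+1/w)\int_{[z_i;v_i]}\sqrt p\,d\mu.$$

Proposition 2 and (5) show that

$$\mathbb E\sum_iY_i\lesssim L^2s\big(R+\sqrt{nR}/w\big)\lesssim L^{-9}sN.$$

Thus $SP\Delta=\Gamma'\Delta'$ for a vector $\Delta'$ with $\|\Delta'\|^2\le\sum_iY_i$, where

$$\Gamma':=SP\operatorname{diag}(\xi(z_i))^{1/2},\qquad\mathbb E\|\Gamma'\|_F^2\lesssim L^3sN.$$

**2. Blocks with one outlier.** Let $J$ be the set of all $j$ such that $B_j$ contains exactly one outlier $i(j)$, and this outlier lies in the plateau. Then $\mathbb P(j\in J)\ge\gamma/2$. Call all remaining outliers *stray*. They lie outside the plateaus or share a block with another outlier, so their expected number is at most $5\gamma^2N$.

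Put $y:=S\psi(z)$ and $\sigma_j:=\operatorname{sign}z_{i(j)}$. Call $j\in J$ *good* if $\sigma_jy_j\ge s/4$. We claim that, given $j\in J$, this has probability at least $1/224$.

Let $s_0^2:=\mathbb E(\psi(\zeta)^2\mid|\zeta|\le T)$, so that $s^2\le s_0^2+\Lambda^2/w$. Given $i(j)$ and $\sigma_j$, we have $\sigma_jy_j\ge\Lambda/\sqrt w+Z$. Here $Z$ is a sum of independent symmetric variables bounded by $2\Lambda/\sqrt w$, and $s_0^2/2\le\mathbb EZ^2\le s_0^2$.

- If $s_0\le\Lambda/\sqrt w$, then $Z\ge0$ suffices, and this has probability at least $1/2$.
- Otherwise $s\le2s_0$ and $\mathbb EZ^4\le7s_0^4$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge s_0/2)\ge1/224$.

This proves the claim. Since the blocks are independent and $N$ is large, the following holds with probability at least $0.8$:

$$\text{there are at least }\gamma N/500\text{ good blocks and at most }50\gamma^2N\text{ stray outliers.} \tag{8}$$

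For $j\in J$, set $\alpha_j:=e_j(i(j))\,\omega_{i(j)}$. Let the $j$-th column of the $N\times N$ matrix $\Gamma$ be the $i(j)$-th column of $M$ divided by $e_j(i(j))$. For $j\notin J$, both are zero. Then the outliers $i(j)$ contribute $\alpha-\Gamma\alpha$ to $SP\omega$. Since $e_j(i(j))^2\ge1/w$, and each index is an outlier with probability $\gamma/w$, we have $\mathbb E\|\Gamma\|_F^2\le\|M\|_F^2$. Moreover,

$$\sigma_j(y_j+\alpha_j)\ge s/4\qquad\text{for all good }j. \tag{9}$$

**3. Reduction to a subspace of small dimension.** By truncating singular value decompositions, write $\Gamma=\Gamma_0+\Gamma_1$ and $\Gamma'=\Gamma_0'+\Gamma_1'$. Here $\Gamma_0$ and $\Gamma_0'$ have rank at most $N/L$, and

$$\|\Gamma_1\|^2\le\tfrac LN\|\Gamma\|_F^2,\qquad\|\Gamma_1'\|^2\le\tfrac LN\|\Gamma'\|_F^2.$$

All these matrices depend only on $|z_1|,\dots,|z_n|$. Let $W_X$ be the span of the ranges of $\Gamma_0$ and $\Gamma_0'$ and of the columns of $SP$ indexed by $X$ or by stray outliers. Applying $SP$ to the decomposition of $c$ and rearranging, we find

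$$(I-\Gamma_1)(y+\alpha)\ \in\ SPc+M\psi(z)-\Gamma_1'\Delta'-\Gamma_1y+W_X. \tag{10}$$

We have $\mathbb E\|y\|^2=s^2N$ and $\mathbb E\|M\psi(z)\|^2=s^2\|M\|_F^2$. By Markov's inequality, the following bounds hold simultaneously with probability at least $1-7/L$:

$$\|u\|^2\le L^{-21}N,\qquad|X|\lesssim L^{-9}N,\qquad\|\Delta'\|^2\lesssim L^{-8}sN,\qquad\|\Gamma_1'\|^2\lesssim L^5s,$$
$$\|\Gamma_1\|^2\lesssim L^{-2},\qquad\|y\|^2\le Ls^2N,\qquad\|M\psi(z)\|^2\lesssim L^{-3}s^2N.$$

In that case $\|\Gamma_1\|\le1/2$. Using (7), each of the four vectors on the right of (10) has squared norm $\lesssim s^2N/L$. Therefore $y+\alpha$ has squared distance $\lesssim s^2N/L$ from $(I-\Gamma_1)^{-1}W_X$. By (9), the following event has probability at least $0.7$.

**(E)** Statement (8) holds and $\|\Gamma_1\|\le1/2$. For some set $X$ with $|X|\le N/L^2$, some vector of $(I-\Gamma_1)^{-1}W_X$ has the sign $\sigma_j$ at all but $\mathcal O(N/L)$ good indices $j$.

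**4. Counting.** Condition on $z$ up to sign changes of entire blocks. This fixes the good blocks, the stray outliers, $\Gamma_1$, and the space $W_X$ for each given set $X$. The signs $\sigma_j$ remain independent and uniformly distributed.

Suppose that (8) holds and $\|\Gamma_1\|\le1/2$. Let $N'\ge\gamma N/500$ be the number of good blocks. We use the classical count of linear dichotomies, see [2,13]: for $0<d\le N'$, the vectors of a subspace of $\mathbb R^{N'}$ of dimension at most $d$ have at most $(eN'/d)^d$ different sets of positive coordinates. Here $\dim W_X\le51\gamma^2N\le0.0255N'$, so each $X$ gives at most $2^{N'/4}$ patterns.

Since $n\le2Nw$, there are $\exp(\mathcal O(N/L))$ admissible sets $X$. The exceptional signs can be chosen in $\exp(\mathcal O(N(\log L)/L))$ ways. For large $w$, the conditional probability of (E) is therefore at most $2^{-N'/2}$. For large $N$ this contradicts $\mathbb P(\mathrm E)\ge0.7$. $\square$

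It remains to place the bumps in a TV ball.

**Theorem 1 (Lower Bound for All Kernel Machines).** *Let $V$ and $r$ be as in* (2). *Every kernel machine in the sense of Section 2 fulfills*

$$\mathcal R(u)\gtrsim r\,\log^{-24}(2/r).$$

*Proof.* Choose an integer $w\ge1/r$ with $w\lesssim1/r$ that exceeds a sufficiently large constant. For images, let $w$ be a square. Every estimator has $\mathcal R\ge1/n$, because the ball contains all constant vectors. So we may assume that $n/w$ is large. Then intervals of length $w$, respectively squares of area $w$, fulfill (B1) with $N\gtrsim nr$.

For signals, let $b_j$ be $a$ times the samples of a fixed smooth plateau function scaled to $B_j$. Its variation is at most $C_maw^{1-m}$. For images, let $b_j:=a1_{B_j}$, with variation at most $4a\sqrt w$. Write these bounds as $aV/\tau$, i.e., $\tau:=Vw^{m-1}/C_m$, respectively $\tau:=V/(4\sqrt w)$. In both cases, (2) gives $w\min\{\tau,\tau^2\}\gtrsim nr$.

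Set $a:=\min\{\tau,1/L\}$ and $k:=\min\{N,\max\{1,\lfloor\tau\rfloor\}\}$. Then $ka\le\tau$, so all sums of at most $k$ bumps lie in the ball. Moreover, $ka^2w\gtrsim L^{-2}nr$. Now Proposition 1 applies. $\square$

## 5 Matching kernel machines with quartic loss

In this section $\rho(t):=t^2/2+t^4/4$, and $\psi(t):=t+t^3$ denotes its untruncated derivative. We have

$$|\psi(t)-\psi(t')|\ge|t-t'|+\tfrac14|t-t'|^3\ge|t-t'|^2. \tag{11}$$

We cut the grid into windows and choose $A$ block diagonal, so that it suffices to study one window. There we split the error into the noise response $u^0:=u(z)$ and the rest $d:=u(g+z)-g-u^0$. The optimality conditions read

$$Au^0=\psi(z-u^0),\qquad Ad+\psi(z-u^0)-\psi(z-u^0-d)=-Ag. \tag{12}$$

To estimate $u^0$, put $y:=(I+A)^{-1}\psi(z)$. The map $x\mapsto Ax-\psi(z-x)$ is strongly monotone with constant one and vanishes at $u^0$. At $y$, it has the components $z_i^3-(z_i-y_i)^3$. Hence

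$$\|u^0-y\|^2\lesssim\sum_i(z_i^4y_i^2+y_i^6).$$

Let $\nu_i\le1$ be the norm of the $i$-th row of $(I+A)^{-1}$. The variables $\psi(z_j)$ are independent and symmetric, so expanding the sixth power gives $\mathbb Ey_i^6\lesssim\nu_i^6$. By Hölder's inequality,

$$\mathbb E\|u^0\|^2\lesssim\|(I+A)^{-1}\|_F^2. \tag{13}$$

**Theorem 2 (Attainment of the Rate).** *Let $V$ and $r$ be as in* (2). *There is a kernel machine with the loss $t^2/2+t^4/4$ such that $\mathcal R(u)\lesssim r$ for signals, and one such that $\mathcal R(u)\lesssim r\log(2/r)$ for images.*

*Proof.* Let $V_0$ be the variation of $g$ inside the window under consideration. These numbers add up to at most $V$.

For signals, let the window length $w=2^{l_0}$ be the largest power of two not exceeding $1/r$. Let $\Pi_l$ be the orthogonal projector onto the piecewise polynomials of degree less than $m$ on $2^l$ equal subintervals. We set

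$$A:=\sum_{0\le l<l_0}2^{2l/3}(I-\Pi_l).$$

The null space of $A$ has dimension at most $m$. The range of $\Pi_l-\Pi_{l-1}$ has dimension at most $m2^l$, and $A$ has an eigenvalue of at least $2^{2(l-1)/3}$ there. So the right-hand side of (13) is $\lesssim1$.

By Newton's formula, a signal with variation $V'$ on an interval of length $\ell$ is uniformly within $\ell^{m-1}V'$ of a polynomial of degree less than $m$. Thus $\|(I-\Pi_l)g\|^2\le(w2^{-l})^{2m-1}V_0^2$, and $\langle g,Ag\rangle\lesssim w^{2m-1}V_0^2$.

Taking the inner product of the second equation in (12) with $d$ and using (11), we get

$$\|d\|^2+\tfrac14\|d\|_4^4\le-\langle d,Ad\rangle-\langle d,Ag\rangle\le\tfrac14\langle g,Ag\rangle.$$

Since $\|d\|^2\le\sqrt w\,\|d\|_4^2$, this implies $\|d\|^2\lesssim\min\{w^{2m-1}V_0^2,\ w^mV_0\}$. Summation over the windows gives

$$n\mathcal R(u)\lesssim n/w+\min\{w^{2m-1}V^2,\ w^mV\}\lesssim nr.$$

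For images, let the side length $h=2^{l_0}$ of the windows be the largest power of two not exceeding $r^{-1/2}$. Let $\Pi_l$ average over $4^l$ equal subsquares, and set

$$A:=\sum_{0\le l<l_0}2^l(I-\Pi_l).$$

Then $I+A$ has the eigenvalues $2^l$, $0\le l\le l_0$, with multiplicities at most $4^l$. So the right-hand side of (13) is at most $l_0+1$.

For $d$ we use the $L^1$ argument of Brezis and Strauss [1] and take the inner product of the second equation in (12) with $\operatorname{sign}d$. Since $\Pi_l$ does not increase the $\ell_1$ norm, $\langle\operatorname{sign}d,Ad\rangle\ge0$. Together with (11) and the Poincaré inequality $\|(I-\Pi_l)g\|_1\le h2^{-l}V_0$, this yields

$$\|d\|^2\le\|Ag\|_1\le l_0hV_0.$$

Therefore $n\mathcal R(u)\lesssim(l_0+1)(n/h^2+hV)\lesssim nr\log(2/r)$. $\square$

For comparison, we recall why linear filters fail for $V=\sqrt n$, cf. [10]. The ball then contains all single spikes of some height $\beta\gtrsim\sqrt n$. For a filter matrix $\Phi$, the squared error averaged over these spikes is $\|\Phi\|_F^2+\frac{\beta^2}n\|I-\Phi\|_F^2\gtrsim n$.

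## 6 Support vector regression after a single summation

By Theorem 1, no kernel machine applied to the raw data has the TV rate in the cases of Tab. 1. For $m=1$, the method of [11] uses one summation. We show that, as far as the rate is concerned, one summation is enough for $m\ge2$ as well.

For functions $U$ on $\{0,\dots,w\}$, let $|U|_*:=\min_q\|D^2(U-q)\|$, where $q$ runs through the polynomials of degree at most $m$. Its square is a quadratic form. On each window of length $w$, we

1. compute $F(j):=f_1+\dots+f_j$ for $j=0,\dots,w$,
2. solve the SVR problem $|U|_*^2\to\min$ subject to $\|U-F\|_\infty\le\sqrt w$,
3. return $u:=DU$.

**Proposition 4 (One Summation Suffices).** *Let $m\ge2$ and $n^{1/2-m}\le V\le n$. Let $w$ be the largest power of two not exceeding $(n/V)^{2/(2m+1)}$. Then this method fulfills $\mathcal R(u)\lesssim(V/n)^{2/(2m+1)}$ for signals.*

*Proof.* Write $F=G+Z$, where $G$ and $Z$ are the summed signal and noise. Extend $Z$ to a Gaussian random walk on $\{0,\dots,3w\}$. Let $O(\ell)$ be its largest increment over distances at most $2\ell$. Let $\ell=w2^{-k}$ be the largest power of two with $\ell\le w$ and $O(\ell)\le\sqrt w$, and let $\ell=1$ if there is none. The average

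$$W(j):=\ell^{-2}\sum_{0\le i,i'<\ell}Z(j+i+i')$$

fulfills $\|W-Z\|_\infty\le\sqrt w$ and $|D^2W|\le2O(w)/\ell^2$. The maximal inequality for random walks gives $\mathbb EO(w)^4\lesssim w^2$ and $\mathbb P(k\ge l)\lesssim2^l\exp(-c_02^l)$, with an absolute $c_0>0$. By the Cauchy–Schwarz inequality, $\mathbb E\|D^2W\|^2\lesssim w^{-2}$.

Since $G+W$ lies in the tube, $Y:=U-G$ fulfills $|Y|_*\le2|G|_*+\|D^2W\|$. Newton's formula for $Dg$ gives $|G|_*\lesssim w^{m-3/2}V_0$, and the tube constraint gives $\mathbb E\|Y\|^2\lesssim w^2$.

Write $Y=q+Y_0$ with $\|D^2Y_0\|=|Y|_*$ and $Y_0(0)=Y_0(1)=0$. Then $\|Y_0\|\lesssim w^2|Y|_*$. Polynomials of degree at most $m$ fulfill $\|D^2q\|\lesssim w^{-2}\|q\|$, so that $\|D^2Y\|\lesssim w^{-2}\|Y\|+|Y|_*$. The standard interpolation inequality $\|DY\|^2\lesssim w^{-2}\|Y\|^2+\|Y\|\,\|D^2Y\|$ now yields

$$\mathbb E\|u-g\|^2=\mathbb E\|DY\|^2\lesssim1+w^{m-1/2}V_0.$$

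Summing over the windows, we obtain $n\mathcal R(u)\lesssim n/w+w^{m-1/2}V$, which is the assertion. $\square$

## 7 Conclusions

Up to logarithmic factors, (2) is the best worst-case risk of kernel machines with an even convex loss on TV balls under Gaussian noise. No such loss gains more than logarithmic factors on sparse bumps below the noise level. A quartic loss does help on features above it, and this produces rates strictly between those of linear filters and TV regularization. For the SVR approach of [11], the number of summations can be reduced from $m$ to one without losing the rate, but not to zero.

We have not optimized the power of the logarithm in Theorem 1. The theorem does not cover data-dependent kernels or parameters, losses that vary from sample to sample, or errors measured between the samples. The optimal rate in three or more dimensions remains open.

## References

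1. H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *Journal of the Mathematical Society of Japan*, 25:565–590, 1973.
2. T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.
3. D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 26:879–921, 1998.
4. A. Guntuboyina, D. Lieu, S. Chatterjee, and B. Sen. Adaptive risk bounds in univariate total variation denoising and trend filtering. *Annals of Statistics*, 48:205–229, 2020.
5. S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 123:343–361, 2020.
6. J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. In *Conference on Learning Theory*, 2016.
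7. I. Kalogridis. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993, 2026.
8. P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Conference on Learning Theory*, 2020.
9. E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 25:387–413, 1997.
10. V. Sadhanala, Y.-X. Wang, and R. J. Tibshirani. Total variation classes beyond 1d: Minimax rates, and the limitations of linear smoothers. In *Advances in Neural Information Processing Systems*, 2016.
11. G. Steidl, S. Didas, and J. Neumann. Relations between higher order TV regularization and support vector regression. In *Scale Space and PDE Methods in Computer Vision*, Lecture Notes in Computer Science 3459, Springer, 2005.
12. R. J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. *Annals of Statistics*, 42:285–323, 2014.
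13. V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
14. K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive? In *International Conference on Learning Representations*, 2023.
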